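# A short proof of the multicut lemma for directed graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Meilă and Pentney showed that a weighted $K$-way cut in a directed graph is at least the sum of the $K$ smallest eigenvalues of a symmetric matrix, with equality exactly when the rescaled eigenvectors are piecewise constant. We prove both assertions from one identity. A QR factorization writes the difference between the cut and the bound as a sum of non-negative terms. When this sum is zero, the same factorization supplies the piecewise constant eigenvectors. The proof assumes no variational principle and needs no separate case for repeated eigenvalues.

## 1 Introduction

Spectral clustering replaces a search over partitions by an eigenvector computation. For symmetric affinities, this is justified by the *multicut lemma* [8, 10] (see also [13]), which bounds the normalized cut by a sum of eigenvalues and says when the bound is tight. Meilă and Pentney [9, Proposition 3.1] extended the lemma to directed graphs with arbitrary positive node weights.

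Their proof relaxes the cluster indicators to orthonormal vectors, first real and then complex. It then uses, without proof, Fan's minimum principle [3] and a description of its minimizers. These two facts carry the difficulty. Their usual proofs establish the inequality first and construct the eigenvectors for the equality case afterwards.

Here one construction serves both purposes. We rotate the normalized indicators so that their coordinates in an eigenbasis form a triangular matrix. The $k$-th rotated vector then contributes at least the $k$-th eigenvalue to the cut, and if it contributes exactly that much, it is an eigenvector. The only theorem assumed is that a real symmetric matrix has an orthonormal eigenbasis.

Triangular bases of this kind go back to Wielandt [12] and to Hersch and Zwahlen [7]. Section 5 explains what is borrowed and which steps of the earlier proofs are saved.

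## 2 The Weighted Cut as a Trace

Let $A$ be a non-negative $n\times n$ matrix, where $A_{ij}$ is the weight of the edge from $i$ to $j$. Each node $i\in[n]=\{1,\dots,n\}$ has a *volume weight* $T_i>0$ and a *row weight* $T'_i>0$. We write $T,T'$ for the corresponding diagonal matrices.

A *clustering* $\mathcal C=\{C_1,\dots,C_K\}$ is a partition of $[n]$ into $K$ non-empty sets. With $t_k=\sum_{i\in C_k}T_i$, its *weighted cut* is

$$WCut(\mathcal C)=\sum_{k=1}^K\frac1{t_k}\sum_{i\in C_k}\sum_{j\notin C_k}T'_iA_{ij}.\tag{2.1}$$

As in [9], we absorb the row weights by renaming $T'A$ as $A$. Let $D$ be the diagonal matrix of row sums of this $A$, and put

$$B=T^{-1/2}(D-A)T^{-1/2},\qquad H=\tfrac12(B+B^T).\tag{2.2}$$

Let $x_k$ be the indicator vector of $C_k$. The vectors $u_k=T^{1/2}x_k/\sqrt{t_k}$ have unit length and disjoint supports, so the matrix $U=[u_1\ \cdots\ u_K]$ satisfies $U^TU=I$. Moreover,

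$$u_k^THu_k=u_k^TBu_k=\frac{x_k^T(D-A)x_k}{t_k}=\frac1{t_k}\sum_{i\in C_k}\sum_{j\notin C_k}A_{ij}.$$

Thus $WCut(\mathcal C)=\operatorname{tr}U^THU$. Since similar matrices have the same trace,

$$WCut(\mathcal C)=\operatorname{tr}\,(UQ)^TH(UQ)\quad\text{for every orthogonal }K\times K\text{ matrix }Q.\tag{2.3}$$

A vector is *piecewise constant* (p.c.) with respect to $\mathcal C$ if it is constant on each cluster, that is, if it is a linear combination of the $x_k$. For an $n\times K$ matrix $Y$ with orthonormal columns, it follows that

$$T^{-1/2}Y\text{ has p.c. columns}\iff Y=UQ\text{ for some orthogonal }Q.\tag{2.4}$$

Indeed, the left side says that $Y=UQ$ for some $K\times K$ matrix $Q$, and then $Q^TQ=Y^TY=I$.

## 3 The spectral bound for *WCut*

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $H$, and let $\Phi=[\phi_1\ \cdots\ \phi_n]$ hold corresponding orthonormal eigenvectors. A *bottom eigenvector matrix* is any $Y=[y_1\ \cdots\ y_K]$ with orthonormal columns and $Hy_k=\lambda_ky_k$ for all $k\le K$.

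We recall the QR factorization: every real $K\times n$ matrix $G$ with $K\le n$ can be written as $G=QR$, with $Q$ orthogonal and $R_{kj}=0$ for $j<k$. To see this, choose the columns of $Q$ in the order $q_K,\dots,q_1$. Take $q_k$ to be a unit vector orthogonal to $q_{k+1},\dots,q_K$ and to the first $k-1$ columns of $G$. This is possible because it imposes only $K-1$ linear conditions in $\mathbf R^K$. Then set $R=Q^TG$.

PROPOSITION 3.1. **(The asymmetric multicut lemma [9])** *Every clustering $\mathcal C$ with $K$ clusters satisfies*

$$WCut(\mathcal C)\ge\lambda_1+\dots+\lambda_K.$$

*Equality holds iff there is a bottom eigenvector matrix $Y$ such that the columns of $T^{-1/2}Y$ are p.c. with respect to $\mathcal C$.*

*Proof.* Factor $U^T\Phi=QR$ and set $Y=UQ$. Then $Y^T\Phi=R$, so the orthonormal columns of $Y$ are $y_k=\sum_{j\ge k}R_{kj}\phi_j$. By (2.3),

$$WCut(\mathcal C)-\sum_{k=1}^K\lambda_k=\sum_{k=1}^Ky_k^T(H-\lambda_kI)y_k=\sum_{k=1}^K\sum_{j=k}^n(\lambda_j-\lambda_k)R_{kj}^2.\tag{3.5}$$

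Every term on the right is non-negative, which proves the bound.

If the sum is zero, each $y_k$ involves only those $\phi_j$ with $\lambda_j=\lambda_k$. So $Y$ is a bottom eigenvector matrix, and $T^{-1/2}Y$ has p.c. columns by (2.4).

Conversely, if $Y$ is any bottom eigenvector matrix for which $T^{-1/2}Y$ has p.c. columns, then (2.4) and (2.3) give $WCut(\mathcal C)=\operatorname{tr}Y^THY=\sum_{k\le K}\lambda_k$. ∎

**3.1 The choice of eigenvectors** The statement in [9] refers to "the" matrix $Y$. If $K=n$ or $\lambda_K<\lambda_{K+1}$, the choice does not matter. All bottom eigenvector matrices then span the same space, the sum of the eigenspaces with eigenvalue at most $\lambda_K$. The condition in Proposition 3.1 therefore holds for one of them iff it holds for all of them.

If $\lambda_K=\lambda_{K+1}$, the statement must be read as above, with a suitable $Y$, because it is false for an arbitrary one. Take the directed 3-cycle with all edge and node weights equal to 1, and let $K=2$. Then $H=\frac12(3I-\mathbf 1\mathbf 1^T)$ has eigenvalues $0,\frac32,\frac32$. Every clustering has $WCut=1+\frac12$ and attains the bound. Yet $(1,1,1)^T/\sqrt3$ and $(1,0,-1)^T/\sqrt2$ form a bottom eigenvector matrix whose second column is not p.c. for any partition into two clusters.

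## 4 Consequences for spectral clustering

The BestWCut algorithm of [9] clusters the rows $z_1,\dots,z_n$ of $T^{-1/2}\Phi_K$, where $\Phi_K=[\phi_1\ \cdots\ \phi_K]$. Identity (3.5) also shows that a clustering which nearly attains the bound is tightly grouped in this embedding. Estimates of this type are known in the symmetric case (see e.g. [10, 2]). We include one because it follows from the same factorization.

PROPOSITION 4.1. *If $K<n$ and $\lambda_K<\lambda_{K+1}$, then every clustering $\mathcal C$ with $K$ clusters satisfies*

$$\min_{m_1,\dots,m_K\in\mathbf R^K}\ \sum_{k=1}^K\sum_{i\in C_k}T_i\|z_i-m_k\|^2\le\frac{WCut(\mathcal C)-\sum_{k\le K}\lambda_k}{\lambda_{K+1}-\lambda_K}.\tag{4.6}$$

*Proof.* The left side is the sum of the squared distances from $\phi_1,\dots,\phi_K$ to the column space of $U$. Since the rows of $R$ have unit length, it equals

$$K-\sum_{j\le K}\|U^T\phi_j\|^2=K-\sum_{k=1}^K\sum_{j\le K}R_{kj}^2=\sum_{k=1}^K\sum_{j>K}R_{kj}^2.$$

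Each term of the last sum appears in (3.5) with a coefficient of at least $\lambda_{K+1}-\lambda_K$. ∎

## 5 Relationship with earlier proofs

Fan's inequality [3] states that if $M$ is a real symmetric $m\times m$ matrix with eigenvalues $\mu_1\le\dots\le\mu_m$, and $Z$ is $m\times r$ with orthonormal columns, then $\operatorname{tr}Z^TMZ\ge\mu_1+\dots+\mu_r$. With (2.3), it implies the bound on $WCut$. The converse implication also holds.

PROPOSITION 5.1. *For any such $M$ and $Z$ there are an undirected graph with $T=T'=I$ and a clustering $\mathcal C$ with $K=r+1$ clusters for which*

$$WCut(\mathcal C)-\sum_{k=1}^K\lambda_k=\operatorname{tr}Z^TMZ-\sum_{k=1}^r\mu_k.\tag{5.7}$$

*Proof.* After an orthogonal change of coordinates, we may assume that $Z$ consists of the first $r$ coordinate vectors. Let $n=m+1$ and take any clustering of $[n]$ into $r+1$ clusters. Choose an orthonormal basis $s_0=\mathbf 1/\sqrt n,s_1,\dots,s_m$ of $\mathbf R^n$ such that $s_0,\dots,s_r$ span the p.c. vectors. With $S=[s_1\ \cdots\ s_m]$, put

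$$L=S(M+cI)S^T=SMS^T+c\,(I-\mathbf 1\mathbf 1^T/n).$$

Take $c$ so large that $\mu_1+c>0$ and all off-diagonal entries of $L$ are negative. Define $A_{ij}=-L_{ij}$ for $i\ne j$, and $A_{ii}=0$. Since $L\mathbf 1=0$, we have $H=D-A=L$, with ordered eigenvalues $0,\mu_1+c,\dots,\mu_m+c$. By (2.3) and (2.4),

$$WCut(\mathcal C)=\sum_{k=0}^rs_k^TLs_k=\operatorname{tr}Z^TMZ+rc.$$

Subtracting the first $r+1$ eigenvalues gives (5.7). ∎

Citing Fan's inequality therefore amounts to assuming the bound. The fair comparison is with complete proofs of that inequality and its equality case, of which two are standard.

The first uses the weights $p_j=\|U^T\phi_j\|^2$ [3, 11]. A compact version with the equality analysis is in [1, Lemma 3.1]. One shows that $0\le p_j\le1$ and $\sum_jp_j=K$, and then bounds $\sum_j\lambda_jp_j$ by comparing each eigenvalue with $\lambda_K$. Equality forces $p_j=1$ when $\lambda_j<\lambda_K$ and $p_j=0$ when $\lambda_j>\lambda_K$. The weights with $\lambda_j=\lambda_K$ can remain fractional, so a further step is needed to find suitable eigenvectors in that eigenspace.

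The second applies Cauchy's interlacing theorem to $U^THU$, as in [5, Section 11]. It introduces a second eigenproblem, and interlacing must itself be proved. The eigenvectors then come from the analysis of tight interlacing [6].

The proof in section 3 needs no optimization over weights, no three-way division of the spectrum, no second eigenproblem and no separate construction for equality. Its only inequality is $\lambda_j\ge\lambda_k$ for $j\ge k$.

The closest earlier work is that of Wielandt [12] and Hersch and Zwahlen [7], surveyed in [4]. They bound a trace on a subspace by using an orthonormal basis adapted to a chain of spans of eigenvectors. Our $y_k$ form such a basis, and the inequality in Proposition 3.1 is proved by a special case of their argument, written as a matrix factorization. We claim no new idea for the inequality alone. The simplification concerns the full lemma: the single matrix $Q$ both proves the bound and gives the eigenvectors $Y=UQ$ that characterize equality, whatever the multiplicities. We have not seen the multicut lemma proved this way, although the observation about equality may be familiar to matrix analysts.

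## 6 Conclusions

Once the weighted cut is written as a trace, the asymmetric multicut lemma follows from one QR factorization and the identity (3.5). The signs of the terms give the bound, their vanishing gives the piecewise constant eigenvectors, and their size controls the spread of the clusters in the spectral embedding. Non-negativity of $A$ is never used in the proof, so the lemma also holds for signed affinities, with the same definitions of $D$ and $WCut$.
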